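# A Proximal Algorithm with Non-Lipschitz Quasi Distance. A Sharp Integral Test for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bounded sequences of the exact proximal algorithm regularized by a squared quasi distance, for lower semicontinuous functions with the Kurdyka-Łojasiewicz property. Instead of being equivalent to the norm, the quasi distance has an arbitrary modulus of continuity. An integral involving this modulus and the concave desingularizing function defines a critical step size $\lambda^*\in[0,+\infty]$. If the steps satisfy $\liminf\lambda_k>\lambda^*$, the total cost of the moves is finite and the sequence converges. For each constant step below $\lambda^*$, some convex problem in the plane with the same modulus and desingularizing function has a proximal sequence accumulating on a circle. For Hölder exponent $a$ and Łojasiewicz exponent $\theta$, we have $\lambda^*=0$ exactly when $a(2-\theta)>1$. We also find the exact threshold in this power case when the steps grow like a power of $k$.

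## 1 Introduction

Given a proper lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, we are concerned with the problem

$$\min\{f(x):x\in\mathbb R^n\}.\tag{1.1}$$

The proximal method goes back to Martinet [15] and Rockafellar [17]. Attouch and Bolte [2] proved that its bounded sequences converge under the Łojasiewicz inequality, without convexity. To model asymmetric costs to change, Moreno, Oliveira and Soubeyran [16] replaced the norm by a quasi distance $q$:

$$x^{k+1}\in\arg\min\Big\{f(u)+\frac1{2\lambda_k}q^2(x^k,u):u\in\mathbb R^n\Big\}.\tag{1.2}$$

Their Theorem 5.1 states that a bounded sequence satisfies $\sum_kq(x^k,x^{k+1})<+\infty$ and converges to a critical point. It assumes that $f$ is a Kurdyka-Łojasiewicz (KL) function, bounded below and continuous on its domain. It also assumes that the steps lie between two positive constants, and that for some $\alpha,\beta>0$

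$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|.\tag{1.3}$$

Later work has gone in two directions. The first is the theory of abstract descent methods of Attouch, Bolte and Svaiter [4], developed further in [12, 6]. Bento and Soubeyran [7] treated inexact steps and general functions of a quasi distance. Soubeyran and Souza [19] carried the scheme of [4] over to $w$-distances, with no comparison to the norm. Schemes of this type require a subgradient at $x^{k+1}$ to be controlled by the cost of the last move. For (1.2) the required bound is $\operatorname{dist}(0,\partial f(x^{k+1}))\le Cq(x^k,x^{k+1})$, which comes from the upper bound in (1.3). The second direction is the metric theory [9, 13, 14], which assumes the KL inequality for the slope computed in the given metric.

Neither mechanism applies in general once the upper bound in (1.3) is lost. Take $f(x)=x^2$ and $q(x,y)=|x-y|^a$ with $2/3<a<1$. Then $|f'(x^{k+1})|$ has the order of $q(x^k,x^{k+1})^{2-1/a}$, which is much larger than $q(x^k,x^{k+1})$. Moreover, the slope of $f$ for $q$ vanishes everywhere.

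Our goal is to determine how rough $q$ can be. We drop the lower bound in (1.3), and we replace the upper bound by $q(x,y)\le\omega(\|x-y\|)$ near the cluster points. For a desingularizing function $\varphi$ of $f$, set

$$\delta_\lambda(s)=\max\big\{\delta\in[0,s]:\ \omega(\varphi'(s)\delta)^2\le2\lambda\delta\big\},\qquad
\lambda^*(\omega,\varphi)=\inf\Big\{\lambda>0:\int_0\frac{ds}{\sqrt{\delta_\lambda(s)}}<+\infty\Big\}.\tag{1.4}$$

The integral is taken near $0$, with $1/0=\inf\emptyset=+\infty$. We prove the following.

1. If $\liminf\lambda_k>\lambda^*$, bounded sequences have finite total cost and converge (Theorem 5.1). A linear $\omega$ gives $\lambda^*=0$, and we recover the theorem of [16].
2. For every $\omega$, every $\varphi$ and every constant step $\lambda<\lambda^*$, convergence fails for some convex $f$ and some distance $q$ on $\mathbb R^2$ admitting these two functions (Theorem 5.2).
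3. For Hölder exponent $a$, Łojasiewicz exponent $\theta$ and steps of order $k^\gamma$ with $\gamma\ge0$, convergence of bounded sequences is guaranteed exactly when $(1+\gamma)a(1-\theta)>\min\{1-a,1/2\}$ (Theorem 5.3).
4. For steps between two positive constants, no fixed $a<1$ suffices, even when $f$ is a polynomial and $q$ is semialgebraic (Theorem 5.4).

We know of no earlier criterion of this kind, but several ingredients are borrowed. The KL inequality is used as an error bound for sublevel sets, as in [9, 5]. Its application to proximal steps appears in [9], and a one-dimensional worst case for convex descent appears in [10]. Spirals around a circle are the classical counterexample for functions without the KL property [1], whereas here the spiral is caused by $q$. Theorem 5.4 uses the area term of the Heisenberg group law. A related failure of convergence is known for sub-Riemannian gradients of polynomials [11].

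Section 2 gives the behavioral motivation and Section 3 the preliminaries. Section 4 derives the basic properties of the algorithm. Section 5 contains the convergence theorem and its converses, and Section 6 concludes.

## 2 A Model of Habit Formation: Concave Costs to Change

In the model of [16], $f(x)$ is the unsatisfied need of an agent who consumes the bundle $x$. The number $q(x,y)$ is the cost of becoming able to consume $y$, and $\lambda_k$ is the weight that experience gives to utility. A habit forms when $\{x^k\}$ converges.

The upper bound in (1.3) forces marginal costs to be bounded. It therefore excludes the simplest economies of scale,

$$q(x,y)=\sum_{i=1}^n\big[c_i^+(y_i-x_i)_+^{a_i}+c_i^-(x_i-y_i)_+^{a_i}\big],\qquad c_i^\pm>0,\quad0<a_i\le1,\tag{2.1}$$

as soon as some $a_i<1$. Asymmetric concave powers are also the usual description of diminishing sensitivity [20].

The quantities in (1.4) have a direct meaning in this model. When the remaining need is $s$, reducing it by $\delta$ takes a move of length about $\varphi'(s)\delta$ at worst. Thus $\delta_\lambda(s)$ measures the largest improvement that is sure to be a *worthwhile change* in the sense of [7]. Its cost per unit of improvement is at most $\sqrt{2\lambda/\delta_\lambda(s)}$, and the integral adds up these unit costs.

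## 3 Preliminaries

We write $B_\epsilon(x)$ for the open ball and $[f\le t]$ for the sublevel set. The letters $c,C$ denote positive constants independent of $k$. The notation $u\asymp v$ means $cv\le u\le Cv$.

### 3.1 Quasi distance

**Definition 3.1** A *quasi distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.

**Definition 3.2** A *modulus* is a continuous increasing function $\omega:\mathbb R_+\to\mathbb R_+$ such that $\omega(0)=0$ and $\omega(t)/t$ is nonincreasing. We say that $q$ *has modulus $\omega$ at $\bar x$* if $q(x,y)\le\omega(\|x-y\|)$ for all $x,y$ near $\bar x$. If $\omega(t)=\beta t^a$ with $0<a\le1$, we call $q$ *$a$-Hölder at $\bar x$*.

Every modulus is subadditive. Every continuous quasi distance has a modulus at each point, by uniform continuity on compact sets. The quasi distance (2.1) is $a$-Hölder with $a=\min_ia_i$.

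### 3.2 Subdifferential theory

We denote by $\partial f$ the limiting subdifferential, and we call $x$ *critical* if $0\in\partial f(x)$. We need two facts from [18, Proposition 8.7, Theorem 10.1, Exercise 10.10].

- **(S1)** If $y\in\operatorname{dom}f$ is a local minimizer of $f+\kappa\|\cdot-x\|$, with $\kappa\ge0$, then $\operatorname{dist}(0,\partial f(y))\le\kappa$.
- **(S2)** If $y_j\to\bar x$, $f(y_j)\to f(\bar x)\in\mathbb R$ and $\operatorname{dist}(0,\partial f(y_j))\to0$, then $\bar x$ is critical.

### 3.3 Kurdyka-Łojasiewicz inequality

A *desingularizing function* is a continuous concave function $\varphi$ on some $[0,\bar s)$, with $\varphi(0)=0$, which is $C^1$ with $\varphi'>0$ on $(0,\bar s)$. Note that $s\varphi'(s)\le\varphi(s)$.

**Definition 3.3** The function $f$ has the *KL property at $\bar x\in\operatorname{dom}f$ with $\varphi$* if, for some $\epsilon>0$,

$$\varphi'(f(x)-f(\bar x))\operatorname{dist}(0,\partial f(x))\ge1\quad\text{whenever }x\in B_\epsilon(\bar x),\ 0<f(x)-f(\bar x)<\bar s.\tag{3.1}$$

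If $\varphi(s)=cs^{1-\theta}$ with $0\le\theta<1$, we say that $f$ has *exponent $\theta$* at $\bar x$.

At a noncritical point, (3.1) always holds with a linear $\varphi$. Real-analytic functions and lower semicontinuous semialgebraic functions have an exponent at every point of their domain [3, 8].

The next error bound is known [9, 5]. We prove the local form that we use.

**Lemma 3.1** *Assume (3.1) with $f(\bar x)=0$. Let $x\in B_{\epsilon/2}(\bar x)$ satisfy $0\le t\le f(x)<\bar s$ and $\varphi(f(x))<\epsilon/2$. Then some $y\in[f\le t]$ satisfies $\|x-y\|\le\varphi(f(x))-\varphi(t)$.*

**Proof:** The case $t=f(x)$ is trivial. The case $t=0$ follows from the others by compactness and lower semicontinuity. So let $0<t<f(x)$ and suppose that the claim fails. Choose $R$ with

$$\varphi(f(x))-\varphi(t)<R<\min\{\operatorname{dist}(x,[f\le t]),\epsilon/2\},$$

and put $\kappa=(\varphi(f(x))-\varphi(t))/R<1$. Fix $t'\in(f(x),\bar s)$ and set $g=\varphi(\min\{\max\{f,t\},t'\})$.

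The function $g+\kappa\|\cdot-x\|$ is lower semicontinuous and coercive, so it has a minimizer $y$. We have $\kappa\|y-x\|\le g(x)-g(y)\le\kappa R$. Hence $y\in B_\epsilon(\bar x)$ and $t<f(y)\le f(x)$.

For $u$ near $y$ we have $f(u)>t$, so concavity gives $g(u)-g(y)\le\varphi'(f(y))(f(u)-f(y))$. Thus $y$ is a local minimizer of $\varphi'(f(y))f+\kappa\|\cdot-x\|$. By (S1), this contradicts (3.1). ∎

## 4 Proximal algorithm with quasi distance

Let $\{x^k\}$ be an infinite sequence satisfying (1.2), with $x^0\in\operatorname{dom}f$. The minimizers may be selected arbitrarily. Let $\Omega$ be the set of cluster points. We use the following hypotheses.

- $(\mathcal A_1)$ The sequence is bounded and $\inf_k\lambda_k>0$.
- $(\mathcal A_2)$ At each $\bar x\in\Omega$, $q$ has a modulus $\omega_{\bar x}$.
- $(\mathcal A_3)$ At each $\bar x\in\Omega$, $f$ has the KL property with some $\varphi_{\bar x}$.

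Write $q_k=q(x^k,x^{k+1})$. Testing (1.2) with $u=x^k$ gives

$$f(x^{k+1})+\frac{q_k^2}{2\lambda_k}\le f(x^k).\tag{4.1}$$

Under $(\mathcal A_1)$, lower semicontinuity shows that $f(x^k)$ decreases to a finite limit $f^*$. We put $s_k=f(x^k)-f^*$ and $\underline\lambda=\liminf\lambda_k\in(0,+\infty]$.

**Proposition 4.1** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Every $\bar x\in\Omega$ satisfies $f(\bar x)=f^*$ and*

$$f(\bar x)\le f(u)+\frac1{2\underline\lambda}q^2(\bar x,u)\qquad\text{for all }u\in\mathbb R^n.\tag{4.2}$$

*If $\sum_kq_k<+\infty$, the sequence converges.*

**Proof:** Let $x^{k_j}\to\bar x$. Then $q(x^{k_j},\bar x)\to0$, and for every $u$

$$f^*\le f(x^{k_j+1})\le f(u)+\frac{(q(x^{k_j},\bar x)+q(\bar x,u))^2}{2\lambda_{k_j}}.$$

This gives (4.2) with $f^*$ on the left. Taking $u=\bar x$ yields $f^*\le f(\bar x)$, and lower semicontinuity yields the reverse inequality.

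Now assume $\sum_k q_k<+\infty$ and let $\bar x,\bar y\in\Omega$. For $k<l$,

$$q(\bar x,\bar y)\le q(\bar x,x^k)+\sum_{j\ge k}q_j+q(x^l,\bar y).$$

Letting $x^k\to\bar x$ and $x^l\to\bar y$ along subsequences gives $q(\bar x,\bar y)=0$. In the same way $q(\bar y,\bar x)=0$, so $\bar x=\bar y$. ∎

Inequality (4.2) says that no change from $\bar x$ yields a net gain. The next inequality takes the place of the subgradient estimate of [16].

**Proposition 4.2** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. Let $\bar x\in\Omega$, $\omega=\omega_{\bar x}$ and $\varphi=\varphi_{\bar x}$. There is an open neighborhood $V$ of $\bar x$ such that, for all large $k$ with $x^k\in V$,*

$$s_{k+1}+\frac{q_k^2}{2\lambda_k}\le t+\frac{\omega(\varphi(s_k)-\varphi(t))^2}{2\lambda_k}\qquad\text{for all }t\in[0,s_k].\tag{4.3}$$

**Proof:** Choose $\epsilon$ such that (3.1) and the bound by $\omega$ hold on $B_\epsilon(\bar x)$, and let $V=B_{\epsilon/2}(\bar x)$. Since $s_k\to0$, Lemma 3.1 applies to $f-f^*$ at $x^k\in V$ for large $k$. It gives $y\in B_\epsilon(\bar x)$ with $f(y)-f^*\le t$ and $q(x^k,y)\le\omega(\varphi(s_k)-\varphi(t))$. Test (1.2) with $u=y$. ∎

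## 5 Convergence Results

### 5.1 The integral test

Since $\varphi'$ is nonincreasing, $\delta_\lambda(s)$ is nondecreasing in $s$. It is also nondecreasing in $\lambda$. Since $s\varphi'(s)\to0$ as $s\downarrow0$, the number $\lambda^*$ depends only on the behavior of $\omega$ and $\varphi$ near $0$.

**Lemma 5.1** *Suppose that $\int_0\delta_\lambda(s)^{-1/2}ds<+\infty$. Put*

$$h(s)=\delta_\lambda(s/2),\qquad\Psi(s)=\int_0^s\sqrt{2\lambda/h(t)}\,dt.$$

*Then, for $0\le t<s<\bar s$,*

$$\omega\big(\varphi(s)-\varphi(s-h(s))\big)\le\sqrt{2\lambda h(s)},\tag{5.1}$$

$$\omega(\varphi(s)-\varphi(t))\le\Psi(s)-\Psi(t)+\sqrt{2\lambda h(s)}.\tag{5.2}$$

**Proof:** The function $h$ is nondecreasing, and it is positive because the integral is finite. Since $h(s)\le s/2$, concavity gives $\varphi(s)-\varphi(s-h(s))\le\varphi'(s/2)h(s)$. The definition of $\delta_\lambda(s/2)$ then yields (5.1).

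By continuity, it suffices to prove (5.2) for $t>0$. Set $t_0=s$ and $t_{i+1}=t_i-h(t_i)$. As long as $t_i>t$, the decrement is at least $h(t)$. So there is a first index $m$ with $t_{m+1}\le t$. Subadditivity and (5.1) give

$$\omega(\varphi(s)-\varphi(t))\le\sum_{i=0}^m\sqrt{2\lambda h(t_i)}.$$

The last term is at most $\sqrt{2\lambda h(s)}$. For $i<m$, monotonicity of $h$ gives

$$\sqrt{2\lambda h(t_i)}=(t_i-t_{i+1})\sqrt{2\lambda/h(t_i)}\le\Psi(t_i)-\Psi(t_{i+1}).$$

These terms add up to at most $\Psi(s)-\Psi(t)$. ∎

We can now prove the main convergence result.

**Theorem 5.1** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$, and suppose that $\liminf\lambda_k>\lambda^*(\omega_{\bar x},\varphi_{\bar x})$ for every $\bar x\in\Omega$. Then*

$$\sum_{k=0}^{+\infty}q(x^k,x^{k+1})<+\infty,$$

*and $\{x^k\}$ converges to a point $\bar x$ satisfying (4.2), with $f(x^k)\to f(\bar x)$. The limit is critical if $\lambda^*(\omega_{\bar x},\varphi_{\bar x})=0$ or if $\varphi_{\bar x}'(0^+)=+\infty$.*

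**Proof:** Fix $\bar x\in\Omega$ and drop the subscripts. Choose $\lambda$ with $\lambda^*<\lambda<\underline\lambda$, and $\eta>0$ such that $1-\lambda/\lambda_k\ge\eta$ for large $k$. Let $h,\Psi$ be as in Lemma 5.1, and let $V$ be as in Proposition 4.2.

Consider a large $k$ with $x^k\in V$ and $s_k>0$. Taking $t=s_k-h(s_k)$ in (4.3) and using (5.1), we get $s_k-s_{k+1}\ge\eta h(s_k)$. Therefore

$$\sqrt{2\lambda h(s_k)}\le\eta^{-1}(s_k-s_{k+1})\sqrt{2\lambda/h(s_k)}\le\eta^{-1}\big(\Psi(s_k)-\Psi(s_{k+1})\big).$$

Taking $t=s_{k+1}$ in (4.3), we get $q_k\le\omega(\varphi(s_k)-\varphi(s_{k+1}))$. With (5.2) this gives

$$q_k\le(1+\eta^{-1})\big(\Psi(s_k)-\Psi(s_{k+1})\big).\tag{5.3}$$

If $s_k=0$, then $q_k=0$ by (4.1), and (5.3) still holds.

Finitely many of the sets $V$ cover the compact set $\Omega$, and their union contains $x^k$ for all large $k$. So $q_k$ is eventually bounded by the sum of the corresponding right-hand sides of (5.3). Each of these is nonnegative and telescopes. Hence $\sum_kq_k<+\infty$. Proposition 4.1 now gives the convergence of $x^k$ and of $f(x^k)$, together with (4.2).

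It remains to prove criticality. For any $\lambda>\lambda^*$, the number $t=\varphi'(s)\delta_\lambda(s)$ lies in $(0,\varphi(s)]$ and satisfies $\omega(t)^2/t\le2\lambda/\varphi'(s)$. Under either additional assumption, it follows that $\liminf_{t\downarrow0}\omega(t)^2/t=0$.

By (4.2), there are then positive numbers $t_j\to0$ and $\epsilon_j\to0$ such that $f(u)\ge f(\bar x)-\epsilon_jt_j$ whenever $\|u-\bar x\|\le t_j$. Let $y_j$ minimize $f+2\epsilon_j\|\cdot-\bar x\|$ on this closed ball. Comparison with $\bar x$ gives $\|y_j-\bar x\|\le t_j/2$ and $f(y_j)\to f(\bar x)$. By (S1) and (S2), $\bar x$ is critical. ∎

**Corollary 5.1** *Assume $(\mathcal A_1)$, and suppose that one of the following holds at each cluster point:*

1. *$q$ is $1$-Hölder and $f$ has the KL property;*
2. *$q$ is $a$-Hölder and $f$ has exponent $\theta$, with $a(2-\theta)>1$;*
3. *$q$ is $a$-Hölder for every $a<1$, and $f$ is semialgebraic or real-analytic.*

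*Then $\sum_kq(x^k,x^{k+1})<+\infty$ and the sequence converges to a critical point.*

**Proof:** We check that $\lambda^*=0$. In case 1, $\delta_\lambda(s)=\min\{s,2\lambda/(\beta\varphi'(s))^2\}$. So $\delta_\lambda(s)^{-1/2}\le s^{-1/2}+\beta\varphi'(s)/\sqrt{2\lambda}$, which is integrable.

In case 2 we have $a>1/2$ and

$$\delta_\lambda(s)=\min\{s,\,C_\lambda s^{2a\theta/(2a-1)}\}\tag{5.4}$$

for some $C_\lambda>0$. The integral is finite exactly when $a\theta<2a-1$, that is, when $a(2-\theta)>1$.

Case 3 reduces to case 2 by taking $a$ close to $1$. ∎

Case 1 contains [16, Theorem 5.1]. It needs neither the lower bound in (1.3), nor continuity of $f$, nor an upper bound on the steps. Case 2 applies to the costs (2.1). For instance, when $\theta=1/2$ it allows all exponents $a_i>2/3$.

**Remark 5.1** Let $\omega(t)=\beta t^a$ and $\varphi(s)=cs^{1-\theta}$ with $a(2-\theta)\le1$. If $a>1/2$, then (5.4) gives $\lambda^*=+\infty$. If $(a,\theta)=(1/2,0)$, then $\lambda^*=\beta^2c/2$. In the remaining cases $\delta_\lambda$ vanishes near $0$, and again $\lambda^*=+\infty$.

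The test also resolves scales finer than powers. If $\varphi(s)=\sqrt s$ and $\omega(t)=t^{2/3}|\log t|^{-b}$ near $0$, then $\delta_\lambda(s)\asymp s^2|\log s|^{6b}$. So $\lambda^*=0$ for $b>1/3$, and $\lambda^*=+\infty$ otherwise.

### 5.2 Sharpness of the test

The next lemma turns suitable scalar sequences into proximal sequences.

**Lemma 5.2** *Let $\omega$ be a modulus with $\omega(t)\ge ct$ for all $t$, and let $\varphi$ be a desingularizing function. Let $\{s_k\}$ decrease strictly to $0$, let $\{\sigma_k\}$ be nonincreasing with $s_k\le\sigma_k<\bar s$, and let $\lambda_k>0$. Put*

$$d_k=s_k-s_{k+1},\qquad p_k=\varphi'(\sigma_k),\qquad\rho_k=\sqrt{\lambda_kd_k}.$$

*Suppose that:*

- *(a) $d_k/\lambda_k$ is nonincreasing;*
- *(b) $d_k\ge2\delta_{\lambda_k}(\sigma_k)$;*
- *(c) $p_kd_k\le C\rho_k$;*
- *(d) $\rho_k\to0$ and $\sum_k\rho_k=+\infty$.*

*Then there exist:*

- *a convex coercive $f:\mathbb R^2\to\mathbb R$ whose minimizers form the closed unit disk, and which has the KL property with $\varphi$ at each of them;*
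- *a distance $q$ on $\mathbb R^2$ and $\alpha>0$ with $\alpha\|x-y\|\le q(x,y)\le\omega(\|x-y\|)$;*
- *a bounded sequence satisfying (1.2) whose cluster set is the unit circle.*

**Proof:** *The function.* Put $r_k=\sum_{j\ge k}p_jd_j$. By concavity, $r_k\le\varphi(s_k)$. Let $F$ vanish on $(-\infty,0]$, satisfy $F(r_k)=s_k$, be affine on each $[r_{k+1},r_k]$, and have slope $1/p_0$ beyond $r_0$. Its slope on $[r_{k+1},r_k]$ is $1/p_k$, which is nonincreasing in $k$. So $F$ is convex and nondecreasing, and $f(x)=F(\|x\|-1)$ is convex and coercive.

If $s_{k+1}<f(x)\le s_k$, every subgradient at $x$ has norm at least $1/p_k\ge1/\varphi'(f(x))$. This proves the KL property.

*The sequence.* Put $\vartheta_k=\sum_{j<k}\rho_j$ and $x^k=(1+r_k)(\cos\vartheta_k,\sin\vartheta_k)$. Then $f(x^k)=s_k$. By (d), the cluster set is the unit circle. By (c), $\|x^{k+1}-x^k\|\le C\rho_k$.

*The distance.* Any two points $u,v$ may be joined by an *ordinary link*, of price $\omega(\|u-v\|)$. The points $x^j$ and $x^{j+1}$ may also be joined, in either direction, by a *special link* of price $\rho_j$. Let $q(x,y)$ be the infimum of the prices of finite chains of links from $x$ to $y$. Every link costs at least a fixed multiple of its Euclidean length. So $q$ is a distance with the stated bounds.

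*The proximal property.* Fix $k$, omit it from the scalar sequences, and put $b=\sqrt{d/\lambda}=d/\rho$. The function $g=\min\{f,s\}$ is $(1/p)$-Lipschitz, with values in $[0,s]$. Along the $j$-th special link, $g$ does not change if $j<k$. If $j\ge k$, it changes by $d_j$, and $d_j\le b\rho_j$ by (a).

Consider a chain from $x^k$ to a point $y$. Let $A$ be the total price of its special links. Let $w$ and $\ell$ be the total price and the total Euclidean length of its ordinary links. With $G=\min\{s,\ell/p\}$ we have

$$s-f(y)\le bA+G,\qquad\omega(pG)\le\omega(\ell)\le w.$$

By (b), $\omega(p\delta)^2>2\lambda\delta$ for all $\delta\in(d/2,s]$. By continuity, $\omega(pd/2)\ge\rho$.

If $G>d/2$, then $G\le w^2/(2\lambda)$, and so

$$bA+G-\frac{(A+w)^2}{2\lambda}\le bA-\frac{A^2}{2\lambda}\le\frac{\lambda b^2}2=\frac d2.$$

If $G\le d/2$, monotonicity of $\omega(t)/t$ gives $w\ge(2G/d)\,\omega(pd/2)\ge2G/b$, and so

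$$bA+G-\frac{(A+w)^2}{2\lambda}\le b(A+w)-\frac{(A+w)^2}{2\lambda}\le\frac d2.$$

Taking the infimum over chains, we obtain

$$f(y)+\frac{q^2(x^k,y)}{2\lambda}\ge s-\frac d2\qquad\text{for all }y.$$

At $y=x^{k+1}$, the left side is at most $s-d+\rho^2/(2\lambda)=s-d/2$. Hence (1.2) holds. ∎

**Theorem 5.2** *Let $\omega$ be any modulus and $\varphi$ any desingularizing function. Let $\lambda>0$ satisfy $\int_0\delta_\lambda(s)^{-1/2}ds=+\infty$, as is the case when $\lambda<\lambda^*(\omega,\varphi)$. Then there are a convex coercive function $f$ and a distance $q$ on $\mathbb R^2$ such that:*

1. *$f$ has the KL property with $\varphi$ at each of its minimizers;*
2. *$q$ has modulus $\omega$ at every point and satisfies the lower bound in (1.3);*
3. *some bounded sequence satisfying (1.2) with $\lambda_k\equiv\lambda$ has a circle of minimizers as its cluster set. In particular, $\sum_kq(x^k,x^{k+1})=+\infty$.*

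**Proof:** Replacing $\omega(t)$ by $\max\{\omega(t),\omega(1)t\}$ changes nothing on $[0,1]$. So we may assume $\omega(t)\ge ct$.

Put $\hat\delta(s)=\max\{\delta_\lambda(s),s^2\}$, a positive nondecreasing function. From $\omega(t)\ge ct$ and $s\varphi'(s)\le\varphi(s)$ we get, for small $s$,

$$\varphi'(s)^2\hat\delta(s)\le C.\tag{5.5}$$

By monotonicity, $\sum_j2^{-j}\delta_\lambda(2^{-j})^{-1/2}$ has infinite tails. This remains true when the terms are truncated at $1$, which means that $\sum_j2^{-j}\hat\delta(2^{-j})^{-1/2}=+\infty$.

For large $j$, let $\ell_j$ be the integer power of $2$ in $[4\hat\delta(2^{-j}),8\hat\delta(2^{-j}))$. The sequence $\{\ell_j\}$ is nonincreasing. Call $j$ *slow* if $\ell_j\le2^{-j-1}$. For the other indices $\ell_j\ge2^{-j}$, so $2^{-j}\ell_j^{-1/2}\le2^{-j/2}$. Consequently

$$\sum_{j\text{ slow}}2^{-j}\ell_j^{-1/2}=+\infty.\tag{5.6}$$

Start from $s_0=2^{-j_0}$, where $j_0$ is a large slow index, and build $\{s_k\}$ by two rules.

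- If $j$ is slow, descend from $2^{-j}$ to $2^{-j-1}$ by equal decrements $\ell_j$. For these steps set $\sigma_k=2^{-j}$.
- If $j$ is slow and $j+1$ is not, let $j'\ge j+2$ be the next slow index. Descend from $2^{-j-1}$ to $2^{-j'}$ in one step, with $\sigma_k=2^{-j-1}$.

In the second rule we necessarily have $\ell_j=\ell_{j+1}=2^{-j-1}$. The decrement therefore satisfies

$$\ell_{j'}<\ell_{j+1}/2\le d_k<\ell_{j+1}=\ell_j.$$

It follows that $\{d_k\}$ is nonincreasing, and that $2\hat\delta(\sigma_k)\le d_k\le8\hat\delta(\sigma_k)$ for every $k$.

This gives conditions (a) and (b) of Lemma 5.2. Together with (5.5), it also gives (c). Finally, $d_k\to0$, and each slow index $j\ge j_0$ contributes $2^{-j-1}\ell_j^{-1/2}$ to $\sum_k\sqrt{d_k}$. So (5.6) gives (d), and Lemma 5.2 applies. ∎

Thus a pair $(\omega,\varphi)$ guarantees the convergence of bounded sequences, for all steps bounded away from zero, if and only if $\lambda^*(\omega,\varphi)=0$.

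### 5.3 Growing step sizes

When the test fails for power functions, a growing weight of experience can restore convergence. We determine the growth that is needed.

**Theorem 5.3** *Let $0<a\le1$, $0\le\theta<1$ and $\gamma\ge0$, and consider the condition*

$$(1+\gamma)\,a(1-\theta)>\min\{1-a,\ 1/2\}.\tag{5.7}$$

1. *Suppose that (5.7) holds and $\lambda_k\asymp(k+1)^\gamma$. Let $\{x^k\}$ be a bounded sequence satisfying (1.2), and suppose that $q$ is $a$-Hölder and $f$ has exponent $\theta$ at each cluster point. Then $\sum_kq(x^k,x^{k+1})<+\infty$ and the sequence converges to a critical point. If $\gamma>0$, the limit is a global minimizer.*
2. *If (5.7) fails, there are a convex $f$ on $\mathbb R^2$ with exponent $\theta$ at its minimizers, an $a$-Hölder distance $q$, and a bounded sequence satisfying (1.2) with $\lambda_k=(k+1)^\gamma$, whose cluster set is a circle of minimizers.*

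**Proof:** Put $\mu=a(1-\theta)$.

(1) By compactness of $\Omega$, (4.3) holds for all large $k$ with a single pair $\omega(t)=\beta t^a$, $\varphi(s)=cs^{1-\theta}$. We may assume that every $s_k$ is positive, since otherwise $q_k$ is eventually zero. For $0<\tau\le1$ we have $\varphi(s)-\varphi((1-\tau)s)\le\tau\varphi(s)$. So (4.3) yields

$$s_{k+1}\le s_k\big(1-\tau+C\tau^{2a}s_k^{2\mu-1}k^{-\gamma}\big).\tag{5.8}$$

We claim that there is $\nu>1+\gamma$ such that, for large $k$,

$$s_k\ge k^{-\nu}\quad\Longrightarrow\quad s_{k+1}\le(1-\nu/k)s_k.\tag{5.9}$$

If $2\mu>1$, the choice $\tau=1$ gives $s_{k+1}=o(s_k)$, and any $\nu$ works.

Suppose that $2\mu\le1$. Then $s_k\ge k^{-\nu}$ implies $s_k^{2\mu-1}k^{-\gamma}\le k^\kappa$, where $\kappa=\nu(1-2\mu)-\gamma$. At $\nu=1+\gamma$ we have $\kappa=1-2\mu(1+\gamma)$. So by (5.7) we can fix $\nu>1+\gamma$ with $\kappa<\max\{2a-1,0\}$. If $\kappa<0$, take $\tau=1$ in (5.8). Otherwise $\kappa<2a-1$, and we take $\tau=2\nu/k$, for which $\tau^{2a}k^\kappa=o(1/k)$. In both cases (5.9) follows.

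Since $(1+1/k)^\nu(1-\nu/k)\le1$ and $s_{k+1}\le s_k$, (5.9) gives $(k+1)^\nu s_{k+1}\le\max\{k^\nu s_k,2^\nu\}$ for large $k$. Hence $s_k=O(k^{-\nu})$. By (4.1) and the Cauchy-Schwarz inequality,

$$\sum_{k=N}^{2N-1}q_k\le\Big(2s_N\sum_{k=N}^{2N-1}\lambda_k\Big)^{1/2}\le CN^{(1+\gamma-\nu)/2}.$$

Summing over $N=2^j$ gives $\sum_kq_k<+\infty$, and Proposition 4.1 gives convergence.

If $\gamma>0$, then $\underline\lambda=+\infty$, and (4.2) says that the limit is a global minimizer. If $\gamma=0$, then (5.7) is equivalent to $a(2-\theta)>1$, and the limit is critical by Corollary 5.1.

(2) Write $m=k+1$. We apply Lemma 5.2 with

$$\varphi(s)=s^{1-\theta},\qquad\omega(t)=\beta\max\{t^a,t\},\qquad d_k=m^{-2-\gamma},\qquad\sigma_k=s_k=\sum_{j\ge k}d_j\asymp m^{-1-\gamma}.$$

Here $\rho_k=1/m$ and $p_kd_k\asymp m^{-1-(1-\theta)(1+\gamma)}$. So (a), (c) and (d) hold.

The function $\delta\mapsto(p_k\delta)^{2a}/(\lambda_k\delta)$ is monotone. Its values at $\delta=d_k/2$ and at $\delta=s_k$ have the respective orders

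$$m^{2(1-a-\mu(1+\gamma))}\qquad\text{and}\qquad m^{1-2\mu(1+\gamma)}.$$

Both exponents are nonnegative because (5.7) fails. If $\beta$ is large, we therefore have $\omega(p_k\delta)^2>2\lambda_k\delta$ on $[d_k/2,s_k]$ for every $k$. This gives (b). ∎

### 5.4 A semialgebraic counterexample at the threshold

The distance of Lemma 5.2 is built around one sequence. We now give explicit data for which every sequence starting near the minimizers, but not at one of them, fails to converge.

Let $p\ge2$ be an even integer and let $a=p/(p+1)$. For $x,y\in\mathbb R^2$, write $x\wedge y=x_1y_2-x_2y_1$, and define

$$f(x)=(\|x\|^2-1)^p,\qquad Q(x,y)=\max\Big\{\|x-y\|,\ \big|\|x\|-\|y\|\big|^a-x\wedge y\Big\},$$

$$q(x,y)=\max\Big\{\frac{Q(x,y)}{1+Q(x,y)},\ \frac{\|x-y\|}2\Big\}.$$

The term $x\wedge y$ makes a change of radius cheaper when it comes with a counterclockwise turn. Since $\|\nabla f(x)\|=2p\|x\|f(x)^{1-1/p}$, the function $f$ has exponent $\theta=1-1/p$ on the unit circle. Thus $a(2-\theta)=1$.

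**Theorem 5.4** *The function $q$ is a semialgebraic quasi distance. It is $a$-Hölder at every point and satisfies the lower bound in (1.3). Given $0<\lambda_-\le\lambda_+<+\infty$, there is $\epsilon>0$ such that every sequence satisfying (1.2), with $\lambda_k\in[\lambda_-,\lambda_+]$ and $0<f(x^0)<\epsilon$, is bounded and has the whole unit circle as its cluster set.*

**Proof:** *The quasi distance.* We have the identity

$$-x\wedge z=-x\wedge y-y\wedge z+(y-x)\wedge(z-y),$$

and its last term is at most $Q(x,y)Q(y,z)$. Since $t\mapsto t^a$ is subadditive, we get

$$1+Q(x,z)\le(1+Q(x,y))(1+Q(y,z)).$$

So $q_0=Q/(1+Q)$ satisfies $1-q_0(x,z)\ge(1-q_0(x,y))(1-q_0(y,z))$. This implies the triangle inequality for $q_0$, and hence for $q$. The Hölder bound follows from $|x\wedge y|\le\|x\|\|x-y\|$. The other stated properties of $q$ are clear. Note that $q=q_0$ wherever $Q\le1$.

*The radial motion.* Put

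$$r_k=\big|\|x^k\|-1\big|,\qquad D_k=\big|\|x^{k+1}\|-\|x^k\|\big|,\qquad A_k=D_k^a,\qquad Q_k=Q(x^k,x^{k+1}).$$

By (4.1), the numbers $r_k$ and $Q_k$ are uniformly as small as we wish when $\epsilon$ is small, and $Q_k\to0$. In particular we may assume $r_k\le0.01$ and $Q_k\le1$.

The definition of $Q$ gives $A_k\le3Q_k$. Moreover $f(x^k)\asymp r_k^p$, so $r_{k+1}\le Cr_k$. By (4.1) and the mean value theorem,

$$D_k^{2a}\le C\big(f(x^k)-f(x^{k+1})\big)\le Cr_k^{p-1}D_k.$$

These constants depend only on $p$ and $\lambda_+$. As $2a-1=(p-1)/(p+1)$, we obtain $D_k\le Cr_k^{p+1}\le r_k/2$ for small $\epsilon$. Hence $r_k>0$ for all $k$. Since $a=1-1/(p+1)$, we also obtain

$$A_k\ge c\,\frac{D_k}{r_k}\ge\frac c2\log\frac{r_k}{r_{k+1}}.$$

Every cluster point satisfies (4.2), and it is critical because $2a>1$. It therefore lies on the unit circle. So $r_k\to0$, and $\sum_kA_k=+\infty$.

*The angular motion.* Let $y$ have the same norm as $x^{k+1}$ and lie at angle $A_k/4$ counterclockwise from $x^k$. For small $\epsilon$ we have $D_k=A_k^{1/a}\le A_k/4$. Consequently

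$$\|x^k-y\|\le\tfrac45A_k,\qquad x^k\wedge y\ge\tfrac15A_k,$$

so that $Q(x^k,y)\le\frac45A_k$. Since $f(y)=f(x^{k+1})$, (1.2) forces $Q_k\le\frac45A_k$. Therefore

$$x^k\wedge x^{k+1}\ge A_k-Q_k\ge\tfrac15A_k.$$

The oriented angle from $x^k$ to $x^{k+1}$ is thus at least $A_k/6$. It tends to $0$, because $\|x^{k+1}-x^k\|\le Q_k$. These angles have an infinite sum and $r_k\to0$, so every point of the unit circle is a cluster point. ∎

For $p=2$ the objective is the quartic $(\|x\|^2-1)^2$ and $a=2/3$. As $p\to+\infty$ we have $a\to1$. So in case 3 of Corollary 5.1, "every $a<1$" cannot be replaced by any fixed $a<1$.

## 6 Conclusions

For bounded sequences of the exact algorithm (1.2) on KL functions, the comparison (1.3) can be replaced by the integral test (1.4). The test admits concave costs to change, and it gives the optimal critical step size for each modulus and each concave desingularizing function.

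The optimality concerns the class of all problems with given $\omega$ and $\varphi$, so a particular problem may converge although the test fails. The borderline case $\liminf\lambda_k=\lambda^*$ is settled only in the situations covered by Theorems 5.2 and 5.3, and inexact steps are not treated.
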